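# Minimax Bounds for Overfitted Factor Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expandable factor analysis fits a loadings matrix with $O(\log p)$ columns, and its root-$n$ theory assumes separated eigenvalues. We ask whether another rotation, another penalty or more columns could remove this assumption. The data are $n$ Gaussian samples in $p$ dimensions, with a fixed number $r\ge2$ of pervasive factors whose scaled eigenvalues are at least $v$ apart. An estimator returns $k$ columns, is judged up to their order and signs, and may aim at whichever loadings matrix of the true model suits it best. For estimators that ignore the labelling of the variables, and for $p\ge n^{r^2}$, the minimax mean square error has order $n^{-1}+\min\{(nv^2)^{-1},k^{-2/(r-1)}\}$. For arbitrary estimators and $p\ge n$, we prove the same lower bound with $k^{-2}$ as the last term, which is sharp for two factors. If ties are allowed and $p/k$ is large, then the minimax error has order $k^{-2}$ as $n\to\infty$, so no estimator is uniformly consistent.

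## 1 Introduction

Factor models are often fitted so that the columns of the loadings matrix can be interpreted. With $p$ variables and $r$ factors, the covariance matrix is $\Omega=\Lambda\Lambda^T+\Sigma$, where $\Lambda\in\mathbb R^{p\times r}$ and $\Sigma$ is diagonal. Gaussian data determine $\Lambda$ only up to rotation, so every method selects a representative, through a constraint, a rotation criterion or a prior (Anderson and Rubin, 1956; Ročková and George, 2016). Many methods also fit $k>r$ columns (Bhattacharya and Dunson, 2011).

The expandable factor analysis of Srivastava, Engelhardt and Dunson (2017) takes $k=O(\log p)$ and treats $\Lambda$ itself as the object of inference. It seeks estimates that are sparse, nearly unbiased and continuous in the data. Its root-$n$ theory follows Kneip and Sarda (2011) in assuming gaps between the nonzero eigenvalues of $\Lambda\Lambda^T/p$, and these gaps may be as small as order $(\log p/n)^{1/2}$. Principal axes are poorly determined when gaps are small, but other representatives need not be. For example, the symmetric square root of $\Lambda\Lambda^T$ is a loadings matrix with $p$ columns that varies continuously through ties. The question is how much of this stability is available with $k$ columns.

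Existing rates do not answer this question. Bounds for principal components usually allow a data-dependent rotation of the target (Fan, Yan and Zheng, 2024), including when the number of factors is overestimated (Liao et al., 2026). Bernstein et al. (2026) study the rotation error of principal axes. Bing et al. (2023) obtain minimax rates up to signed permutations when non-Gaussian factors identify the rotation.

The closest work is topological. Ellis (2004) showed that methods returning exactly $r$ independent axes must have singularities, for ordered axes and, when $r=2$ or $3$, for unordered axes; see also Ellis (2013). Dym, Lawrence and Siegel (2024) ruled out continuous canonical rotations of point clouds, and finite unweighted continuity-preserving frames for planar rotations. These results do not give the risk of estimators, which may be discontinuous or randomized.

We bound the risk over all choices of representative at once. For $p\ge n^{r^2}$ we find its order, jointly in the sample size, gap and number of columns, among estimators that ignore the labels of the variables. This class includes expandable factor analysis. Within it, a uniform root-$n$ rate without a gap requires order $n^{(r-1)/2}$ columns, and that many suffice. For $p\ge n$ we also give a lower bound for all estimators, which is sharp when $r=2$. To our knowledge, these are the first minimax bounds that optimize over the identification rule and quantify the trade-off between eigenvalue gaps and unordered extra columns.

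## 2 Estimating loadings without a fixed rotation

### 2.1 Factor analysis model

Let $Y=Z\Lambda^T+E\in\mathbb R^{n\times p}$, where the rows of $Z$ and $E$ are independent $N(0,I_r)$ and $N(0,\Sigma)$ vectors. Throughout, $r\ge2$ is fixed, $k\ge r$ and $0\le v\le1/(2r)$. The parameter set $\Theta(v)$ is defined by Assumptions A.1–A.3 in the appendix. They bound the rows of $\Lambda$ and require the eigenvalues of $\Lambda^T\Lambda/p$ to lie in $[1,2]$ and be at least $v$ apart.

Positive constants $c$, $C$ and $n_0$ depend only on $r$ and may change between occurrences. The Frobenius norm is $\|\cdot\|$, and $1/0=\infty$.

### 2.2 Risk under the most favourable rotation

For matrices with $k$ columns, let $\operatorname{dist}(A,A')=\min_S\|A-A'S\|$, where $S$ ranges over signed permutation matrices. The risk of a possibly randomized estimator $\hat\Lambda\in\mathbb R^{p\times k}$ is

$$
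\operatorname{risk}(\hat\Lambda;\Lambda,\Sigma)=\min_{T\in\mathbb R^{p\times k}:\;TT^T=\Lambda\Lambda^T}\ \frac1p\,\mathbb E\operatorname{dist}^2(\hat\Lambda,T). \tag{1}
$$

The target $T$ may depend arbitrarily on the estimator and the true parameter, but not on the data. A lower bound for (1) therefore holds under every identification rule.

The risk also measures reproducibility. Let $\hat\Lambda'$ come from an independent repetition of the study. By the triangle inequality, (1) is within absolute constant factors of

$$
p^{-1}\mathbb E\min_{TT^T=\Lambda\Lambda^T}\|\hat\Lambda-T\|^2+p^{-1}\mathbb E\operatorname{dist}^2(\hat\Lambda,\hat\Lambda').
$$

It is small exactly when the estimate fits the model and two studies report similar columns.

Call an estimator *symmetric* if, for every $Y$ and every $p\times p$ permutation matrix $\Pi$, the matrices $\hat\Lambda(Y\Pi^T)$ and $\Pi\hat\Lambda(Y)$ have the same distribution up to signed column permutations. Principal components, varimax and penalized methods that treat all rows alike are symmetric when ties are broken at random. Lower triangular identification is not.

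Let $\mathcal R(n,p,k,v)$ be the infimum over estimators of the maximal risk on $\Theta(v)$. Let $\mathcal R_{\rm sym}(n,p,k,v)$ be the infimum over symmetric estimators.

## 3 Estimation algorithm

Our estimator spreads the principal component loadings over $k$ columns, using a matrix that rotations change very little.

**Lemma 1.** *There is $P\in\mathbb R^{r\times k}$ with $PP^T=I_r$ such that $\operatorname{dist}(SP,P)=0$ for every diagonal sign matrix $S$, and $\operatorname{dist}(RP,P)\le Ck^{-1/(r-1)}$ for every $R\in O(r)$.*

All proofs are given in the Supplementary Material.

**Algorithm 1.** The inputs are $Y$, $r$ and $k$.

1. Compute the leading $r$ orthonormal eigenvectors $\hat U\in\mathbb R^{n\times r}$ of $YY^T$, in decreasing order of eigenvalue.
2. Form the principal component loadings $\hat L=n^{-1/2}Y^T\hat U$.
3. Return $\hat\Lambda=\hat LP$.

This estimator is symmetric and does not use $v$.

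## 4 Theoretical properties

The first theorem gives the minimax rate for symmetric estimators in high dimensions.

**Theorem 1.** *Let $n\ge n_0$ and*

$$
\psi=\frac1n+\min\Big\{\frac1{nv^2},\ k^{-2/(r-1)}\Big\}.
$$

1. *If $p\ge n$, then Algorithm 1 has risk at most $C\psi$ on $\Theta(v)$.*
2. *If $p\ge n^{r^2}$, then $\mathcal R_{\rm sym}(n,p,k,v)\ge c\psi$.*

For the lower bound, we place the rows of $\Lambda$ at the points of a spherical design. Once labels are discarded, the data contain almost no information about the orientation of the design. An accurate estimator must then have a target that is nearly invariant under small rotations, and a singular integral estimate limits how nearly invariant $k$ columns can be.

An estimator that uses labels can tie its rotation to chosen variables. The next theorem uses a Borsuk–Ulam argument to cover such estimators.

**Theorem 2.** *Let $p\ge n\ge n_0$.*

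1. *For every $r\ge2$,*
$$
\mathcal R(n,p,k,v)\ge c\Big[\frac1n+\min\Big\{\frac1{nv^2},\frac1{k^2}\Big\}\Big].
$$
2. *If $r=2$, $k\to\infty$ and $k^2/n\to0$, then both $k^2\mathcal R(n,p,k,0)$ and $k^2\mathcal R_{\rm sym}(n,p,k,0)$ converge to $\pi^2/3$.*

Thus, for $p\ge n$, Algorithm 1 is rate optimal among all estimators if $r=2$, if $k$ is bounded, or if $v\ge kn^{-1/2}$. The constant in part 2 is $\pi^2/12$ times the largest permitted value of $\|\Lambda\|^2/p$.

The last theorem shows that the term $k^{-2}$ persists at every sample size. It also shows that no bound valid for all estimators and all $n$ can have larger order.

**Theorem 3.** *If $p\ge Ck$ for a sufficiently large $C$, then*

$$
\frac c{k^2}\le\inf_{n\ge1}\mathcal R(n,p,k,0)\le\limsup_{n\to\infty}\mathcal R(n,p,k,0)\le\frac C{k^2}.
$$

The upper bound is an existence result. We do not bound the sample size that it needs, and we do not claim that the estimator is symmetric.

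## 5 Implications for expandable factor analysis

Take $p\ge n$ and $k=O(\log p)$, as in Srivastava et al. (2017). Their Assumption A.4 permits gaps of order $(\log p/n)^{1/2}$. At such gaps, Theorem 2 shows that every estimator has maximal risk at least of order $(\log p)^{-2}$. If $(\log p)^2/n\to0$, then a maximal risk of order $1/n$ is attainable if and only if $v$ stays away from zero. This does not conflict with root-$n$ limits at a fixed gap.

Suppose also that $r\ge3$ and $p\ge n^{r^2}$. Throughout the range of gaps permitted by their Assumption A.4, Theorem 1 gives $\mathcal R_{\rm sym}\asymp1/(nv^2)$. The first $r$ columns of their starting value already attain this rate. No change to the prior or the tuning criterion that preserves symmetry can improve its order.

Their aim of continuity also has a limit. If $p\ge Ck$, then no rule $\Omega\mapsto T\in\mathbb R^{p\times k}$ with $TT^T=\Lambda\Lambda^T$ is continuous on $\Theta(0)$, even up to signed column permutations. Otherwise, applying it to the consistent fit in Section S5 would contradict Theorem 3. For orthogonal factors, this extends the obstruction of Ellis (2004) to unordered columns for every $r\ge2$, with up to a constant multiple of $p$ columns.

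For $r\ge3$, unbounded $k$ and $v<kn^{-1/2}$, our finite-sample bounds need not match for arbitrary estimators, or for symmetric estimators with $n\le p<n^{r^2}$. All the lower bounds concern the worst case in $\Theta(v)$. Conditions on zeros that determine the rotation define smaller classes, where faster rates may hold.

## Appendix: Assumptions

The set $\Theta(v)$ consists of the pairs $(\Lambda,\Sigma)$ that satisfy the following conditions.

- **A.1** The matrix $\Sigma$ is diagonal, with diagonal entries in $[1/2,1]$.
- **A.2** Every row of $\Lambda\in\mathbb R^{p\times r}$ has squared norm at most $8r$.
- **A.3** The eigenvalues $b_1\ge\dots\ge b_r$ of $\Lambda^T\Lambda/p$ lie in $[1,2]$, and $b_j-b_{j+1}\ge v$ for $j<r$.

These are versions of Assumptions A.1 and A.3 of Srivastava et al. (2017) with fixed constants and strong factors. We omit their Assumption A.6, which fixes the support of $\Lambda$ as $p$ grows. Read literally, it keeps the eigenvalues of $\Lambda\Lambda^T$ bounded, whereas their A.3 and A.4 make the nonzero eigenvalues diverge.

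---

# Supplementary Material

We write $\sigma$ for the uniform probability measure on a sphere, and $R_*\nu$ for the image of a measure $\nu$ under $R$.

## S1 Properties of the estimation algorithm

### S1.1 Proof of Lemma 1

If $k<2^rr$, take $P=(I_r,0)$. Otherwise let $l=\lfloor2^{-r}k\rfloor$. The sphere $S^{r-1}$ has a partition into $l$ cells $C_j$ of equal area and diameter at most $\rho=Cl^{-1/(r-1)}$ (Leopardi, 2009). Choose $x_j\in C_j$ and set $P_0=(r/l)^{1/2}(x_1,\dots,x_l)$.

For $R\in O(r)$, the matrix with entries $l\,\sigma(RC_i\cap C_j)$ is doubly stochastic. Birkhoff's theorem gives a permutation $\pi$ with $RC_i\cap C_{\pi(i)}\ne\emptyset$ for all $i$. Hence $\operatorname{dist}(RP_0,P_0)\le2r^{1/2}\rho$.

Since $r\int xx^Td\sigma=I_r$, we have $\|P_0P_0^T-I_r\|\le2r\rho$. Write $P_0=(P_0P_0^T)^{1/2}P_1$ with $P_1P_1^T=I_r$. Then $\|P_1-P_0\|\le2r\rho$, so $\operatorname{dist}(RP_1,P_1)\le C\rho$ for every $R$. Form $P$ from the $2^r$ blocks $2^{-r/2}SP_1$, one for each diagonal sign matrix $S$, and pad with zero columns. Sign changes permute the blocks, and $\operatorname{dist}(RSP_1,SP_1)=\operatorname{dist}(SRSP_1,P_1)\le C\rho$. ∎

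### S1.2 Proof of Theorem 1, part 1

Rotate $\Lambda$ so that $\Lambda^T\Lambda=pB$ with $B=\operatorname{diag}(b_1,\dots,b_r)$. The matrix $\hat L\hat U^T$ is a best rank-$r$ approximation to $n^{-1/2}Y^T$, so

$$
\|\hat L\hat U^T-n^{-1/2}\Lambda Z^T\|\le2(2r/n)^{1/2}\|E\|_{\rm op}.
$$

Write $n^{-1/2}Z=O(Z^TZ/n)^{1/2}$ with $O^TO=I_r$. Then $\|n^{-1/2}Z-O\|\le\|Z^TZ/n-I_r\|$, whose mean square is $r(r+1)/n$. Also $\mathbb E\|E\|_{\rm op}^2\le Cp$, because $p\ge n$. Therefore $\delta=p^{-1/2}\|\hat L\hat U^T-\Lambda O^T\|$ satisfies $\mathbb E\delta^2\le C/n$.

The matrix $O^T\hat U$ is a contraction, and the maximum of $\operatorname{tr}(\hat L^T\Lambda R)$ over contractions is attained on $O(r)$. Expanding both squared norms gives an $R\in O(r)$ with

$$
\|\hat L-\Lambda R\|\le p^{1/2}\delta. \tag{2}
$$

Suppose that $v>0$ and $\delta\le1$. The matrix $\hat L^T\hat L/p$ is diagonal with decreasing entries, and lies within $C\delta$ of $R^TBR$. By Weyl's inequality, it also lies within $C\delta$ of $B$. Thus $|R_{ij}||b_i-b_j|\le C\delta$, and $R$ is within $C\delta/v$ of a diagonal sign matrix. This last conclusion is trivial if $\delta>1$. By (2) and Lemma 1,

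$$
p^{-1/2}\operatorname{dist}(\hat LP,\Lambda P)\le\delta+2^{1/2}\operatorname{dist}(RP,P)\le\delta+C\min\{\delta/v,\ k^{-1/(r-1)}\}.
$$

When $v=0$, only the second term of the minimum is used. Squaring and taking expectations proves the claim, with target $\Lambda P$. ∎

## S2 Lemmas required for the lower bounds

### S2.1 Measures of column directions

For $Q=(q_1,\dots,q_k)\in\mathbb R^{m\times k}$, let $\nu_Q$ be the measure on $S^{m-1}$ that puts mass $|q_j|^2/2$ at each of $\pm q_j/|q_j|$, for every nonzero column. Let $\|\nu\|_*$ be the supremum of $\int h\,d\nu$ over functions with $|h|\le1$ and Lipschitz constant at most 1.

For such $h$, the function $|q|^2h(q/|q|)$ has local Lipschitz constant at most $3|q|$. The Cauchy–Schwarz inequality gives

$$
\|\nu_Q-\nu_{Q'}\|_*\le3(\|Q\|+\|Q'\|)\operatorname{dist}(Q,Q'). \tag{3}
$$

Also $\nu_{RQ}=R_*\nu_Q$. The use of a weak-type estimate in the next proof follows an idea of De Philippis and Rindler (2016).

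**Lemma 2.** *Let $2\le m\le r$. There is $c_0\in(0,1)$, depending only on $r$, with the following property. If $\nu$ is a positive measure on $S^{m-1}$ supported on at most $2k$ points, and $0<t\le c_0k^{-1/(m-1)}$, then*

$$
\sup_{R\in SO(m),\ \|R-I\|\le t}\|R_*\nu-\nu\|_*\ge c\,t\,\nu(S^{m-1}).
$$

*Proof.* Scale $\nu$ to have mass one, and write the supremum as $\eta t$. Let $a$ and $b$ range over the matrices $e_ie_j^T-e_je_i^T$ with $i<j$. Define $X_ah(x)=\frac{d}{ds}h(e^{sa}x)|_{s=0}$. These vector fields preserve $\sigma$ and span each tangent space, and $\sum_aX_a^2$ is the spherical Laplacian $\Delta$.

Let $\phi$ be a probability density on $SO(m)$ proportional to a fixed smooth bump function of $\|R-I\|^2/t^2$, supported where $\|R-I\|\le t$. It is invariant under conjugation. Its derivatives $\phi_a(R)=\frac d{ds}\phi(e^{-sa}R)|_{s=0}$ have integral zero and $L^1$ norm at most $C/t$. The operator $K\nu=\int\phi(R)R_*\nu\,dR$ maps measures to smooth densities, does not increase total variation, and commutes with every $X_a$.

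Set $u=K\nu$. For smooth $h$,

$$
\int u\,X_ah\,d\sigma=\int\phi_a(R)\int h\,d(R_*\nu-\nu)\,dR.
$$

Subtracting a constant from $h$ changes neither side, so the absolute value is at most $C\eta\max_b\|X_bh\|_\infty$. The Hahn–Banach and Riesz theorems give signed measures $\beta_{ab}$ of total variation at most $C\eta$, with $X_au=\sum_bX_b\beta_{ab}$ as distributions. Hence

$$
Ku-1=\sum_{a,b}\Delta^{-1}X_aX_b(K\beta_{ab}),
$$

where $\Delta^{-1}$ is the inverse on functions of mean zero.

Each $\Delta^{-1}X_aX_b$ is a classical pseudodifferential operator of order zero on a compact manifold. Such an operator $A$ has weak type $(1,1)$, meaning that $\sigma(|Af|>s)\le C\|f\|_1/s$ (Taylor, 2011, Chapter 13). It follows that $\sigma(|Ku-1|\ge1)\le C\eta$.

On the other hand, $Ku$ vanishes outside $2k$ caps of radius $2t$. These have total measure at most $1/2$ when $c_0$ is small. Thus $\eta\ge c$. ∎

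### S2.2 Comparing nearby models

For all the lower bounds, fix an estimator with finite maximal risk $\varepsilon^2$. Radial projection onto the ball $\|\hat\Lambda\|^2\le2rp$ preserves symmetry and does not increase the risk, so we assume this bound.

Let $B=\operatorname{diag}\{2-(j-1)v:j=1,\dots,r\}$. Call $V\in\mathbb R^{p\times r}$ *admissible* if $V^TV=I_r$ and its rows have squared norm at most $4r/p$. *Model $V$* has $\Lambda=p^{1/2}VB^{1/2}$ and $\Sigma=I_p$, and belongs to $\Theta(v)$. Choose a minimizing target in (1) for each such model and write it as $p^{1/2}VQ_V$. Then $Q_VQ_V^T=B$. No continuity of $Q_V$ is assumed.

We use the following two-point principle. Suppose that the laws of a random matrix under two models, taken up to signed column permutations, are within $1/2$ in total variation. If its root mean square distances from fixed matrices $A$ and $A'$ are at most $s$ under the respective models, then $\operatorname{dist}(A,A')\le6s$. Indeed, by Markov's inequality, the balls of radius $3s$ about $A$ and $A'$ have probabilities at least $8/9$ and $8/9-1/2$ under the first model. They must therefore intersect.

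**Lemma 3.** *Let $p\ge2r$ and $t_0=\min\{1,c/(vn^{1/2})\}$, with $c$ small. Then $\varepsilon\ge cn^{-1/2}$. For admissible $V$ and $R\in O(r)$ with $\|R-I\|\le t_0$,*

$$
\operatorname{dist}(RQ_{VR},Q_V)\le6\varepsilon. \tag{4}
$$

*Proof.* If $B'$ is symmetric with spectrum in $[1,2]$, then the Kullback–Leibler divergence between samples with covariances $I+pVBV^T$ and $I+pVB'V^T$ is at most $Cn\|B-B'\|^2$. By Pinsker's inequality, the two-point principle applies when $\|B-B'\|\le cn^{-1/2}$.

An admissible $V$ exists: take normalized indicators of $r$ disjoint sets of size $\lfloor p/r\rfloor$. For $B'=B-cn^{-1/2}I$, both models are in $\Theta(v)$, and the norms of their targets differ by at least $c(p/n)^{1/2}$. This proves the first claim.

Model $VR$ has $B'=RBR^T$, and $\|B-RBR^T\|\le2rv\|R-I\|$. Its target is $p^{1/2}VRQ_{VR}$, which proves (4). ∎

## S3 Proof of Theorem 1, part 2

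### S3.1 An unlabelled design hides its orientation

Han and Niles-Weed (2024) bound the divergence between a randomly permuted sample and an independent sample by using the spectral gap of a Gram matrix. We borrow that device, but need the distance between two permuted samples to be small.

**Lemma 4.** *Let $n\ge n_0$, $p\ge n^{r^2}$ and $\tau=8rn$. There are $x_1,\dots,x_p\in S^{r-1}$ with $\sum_dx_dx_d^T=(p/r)I_r$ and the following property. If $M_R$ is the law of independent vectors $N(\tau^{1/2}Rx_d,I_r)$, $d=1,\dots,p$, listed in uniformly random order, then $M_R$ and $M_I$ are within $1/4$ in total variation for every $R\in O(r)$.*

*Proof.* A spherical $s$-design is a finite set over which the average of every polynomial of degree at most $s$ equals its $\sigma$-integral. A design with exactly $p$ points exists whenever $p\ge Cs^{r-1}$ (Bondarenko et al., 2013). Choose one with $s\ge cp^{1/(r-1)}$. Its rotations are also $s$-designs.

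Let $D=\lceil6\tau+6\log p\rceil$. Let $h_0=1,h_1,\dots,h_{J-1}$ be a real orthonormal basis in $L^2(\sigma)$ for the polynomials of degree at most $D$. Rotation invariance gives $\sum_ah_a(x)^2=J$. We have

$$
D\le Cp^{1/r^2},\qquad J\le CD^{r-1}\le Cp^{(r-1)/r^2},
$$

and $s\ge2D$ if $n_0$ is large.

*Step 1: polynomial approximation.* Let $f_x$ be the density of $N(\tau^{1/2}x,I_r)$, and define

$$
g_a=\int h_a(x)f_x\,d\sigma(x),\qquad\tilde f_x=\sum_ah_a(x)g_a.
$$

The ratio of $f_x$ to the standard normal density has Hermite expansion $\sum_j\tau^{j/2}\mathrm{He}_j(x^Tw)/j!$. Its $j$th term has degree at most $j$ in $x$ and squared Gaussian $L^2$ norm $\tau^j/j!$. Since $D\ge2e\tau$, truncation at degree $D$ changes $f_x$ by at most $2^{-D/2}$ in $L^1$.

The map $f\mapsto\tilde f$ fixes this truncation, and its kernel $\sum_ah_a(x)h_a(\cdot)$ has $L^1(\sigma)$ norm at most $J^{1/2}$. Therefore

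$$
\sup_x\|f_x-\tilde f_x\|_1\le2J^{1/2}2^{-D/2}\le C2^{-D/3}=o(1/p).
$$

Replacing every $f_x$ by $\tilde f_x$ thus changes $M_R$ by $o(1)$ in $L^1$, uniformly in $R$.

*Step 2: a spectral gap.* Give the span of the $g_a$ the inner product $\langle f,g\rangle=\int fg/g_0$. Then $g_0$ is a unit vector orthogonal to the other $g_a$. We claim that the Gram matrix of $g_1,\dots,g_{J-1}$ is at most $(1-\gamma)I$, where $\gamma=c\tau^{-(r+1)/2}$.

Draw $x\sim\sigma$ and $w\sim f_x$, and let $x'$ be a conditionally independent copy of $x$ given $w$. Let $q=\sum_{a\ge1}\alpha_ah_a$ with $|\alpha|=1$. The Gram form at $\alpha$ is

$$
\mathbb E[\{\mathbb E(q(x)\mid w)\}^2]=1-\tfrac12\mathbb E\{q(x)-q(x')\}^2.
$$

By the Cauchy–Schwarz inequality, the density of $(x,x')$ relative to $\sigma\otimes\sigma$ satisfies

$$
\int f_xf_{x'}/g_0\ge\Big\{\int(f_xf_{x'})^{1/2}\Big\}^2=\exp(-\tau|x-x'|^2/4).
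$$

Let $e(\theta)$ be the mean squared increment of $q$ along an arc of length $\theta$ of a uniformly random great circle. Minkowski's inequality gives $e(\theta)\le j^2e(\theta/j)$ for every positive integer $j$. Two independent uniform points have mean squared increment 2. With $j=\lceil\pi\tau^{1/2}\rceil$, this yields

$$
2\le C\int_0^\pi e(\theta)\theta^{r-2}d\theta\le Cj^{r+1}\int_0^{\pi/j}e(\theta)\theta^{r-2}d\theta.
$$

The density of $(x,x')$ is at least $\exp(-1/4)$ at angles below $\pi/j$. Hence $\mathbb E\{q(x)-q(x')\}^2\ge cj^{-(r+1)}$, which proves the claim.

*Step 3: comparison of products.* After the replacement in Step 1, the difference $M_I-M_R$ is a symmetric tensor $W$ of order $p$ over a space of dimension at most $J$. Its $L^1$ norm is at most its tensor norm, by the Cauchy–Schwarz inequality.

Complexify this space. By Schur's lemma, the mean of $|\langle\xi^{\otimes p},W\rangle|^2$ over unit vectors $\xi$ equals $\|W\|^2$ divided by the dimension of the symmetric power. That dimension is at most $(p+1)^J$. Writing $F(x)=\langle\xi,\tilde f_x\rangle$, we obtain

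$$
\|W\|_1\le(p+1)^{J/2}\sup_{\|\xi\|=1}\Big|\prod_dF(x_d)-\prod_dF(Rx_d)\Big|. \tag{5}
$$

Here $F=\xi_0+G$, where $\xi_0=\langle\xi,g_0\rangle$ and $G$ is a polynomial of degree at most $D$ with mean zero. Step 2 gives $\int|G|^2d\sigma\le(1-\gamma)(1-|\xi_0|^2)$. Both designs integrate $|F|^2$ exactly. The arithmetic–geometric mean inequality therefore bounds the modulus of each product in (5) by

$$
\{1-\gamma(1-|\xi_0|^2)\}^{p/2}\le1.
$$

If $1-|\xi_0|^2\ge1/(8J)$, then the products differ by at most $2\exp\{-\gamma p/(16J)\}$.

Otherwise, $\sup|G|^2\le J\int|G|^2d\sigma\le1/8$, so $|G/\xi_0|\le1/2$. The first $l=\lfloor s/D\rfloor$ terms of the series for $\log(1+G/\xi_0)$ have the same sum over both designs. The products thus have logarithms that differ by at most $2p2^{-l}$. The exponential is 1-Lipschitz on the left half-plane, so the products also differ by at most $2p2^{-l}$.

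Finally,

$$
l\ge cp^{1/(r-1)-1/r^2},\qquad\gamma p/J\ge cp^{1-(3r-1)/(2r^2)}.
$$

Both exponents exceed $(r-1)/r^2$ when $r\ge2$. Both quantities therefore dominate $J\log p$, and (5) tends to zero uniformly as $n_0$ increases. ∎

### S3.2 Completion of the proof

Let the estimator be symmetric. Let $V$ have rows $(r/p)^{1/2}x_d^T$, with the points of Lemma 4. Then $VR$ is admissible for every $R\in O(r)$.

Under model $VR$, column $d$ of $Y$ is $AR^Tx_d+e_d$, where $A=r^{1/2}ZB^{1/2}$. For large $n_0$, the event $\|Z\|_{\rm op}\le2n^{1/2}$ has probability at least $3/4$, and on it $\|A\|_{\rm op}^2\le\tau$. Given such a $Z$, the column can be generated from $w_d\sim N(\tau^{1/2}R^Tx_d,I_r)$ by adding independent $N(0,I_n-AA^T/\tau)$ noise to $\tau^{-1/2}Aw_d$. This operation does not depend on $R$ or $d$.

Let $\Pi$ be a uniformly random permutation matrix. By Lemma 4, the laws of $(Z,Y\Pi^T)$ under models $V$ and $VR$ are within $1/2$ in total variation. Define

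$$
\tilde V=p^{-1/2}Y^TZ(Z^TZ)^{-1}B^{-1/2},\qquad\tilde Q=p^{-1/2}\tilde V^T\hat\Lambda.
$$

Permuting the variables permutes the rows of $\tilde V$ and, in distribution, those of $\hat\Lambda$. It leaves the law of $\tilde Q$ unchanged up to signed column permutations. In that sense, the laws of $\tilde Q$ under the two models are also within $1/2$.

Under model $VR$, we have $\mathbb E\|\tilde V-VR\|^2\le\mathbb E\operatorname{tr}(Z^TZ)^{-1}=r/(n-r-1)$. Together with Lemma 3, this gives

$$
\{\mathbb E\operatorname{dist}^2(\tilde Q,Q_{VR})\}^{1/2}\le\varepsilon+Cn^{-1/2}\le C\varepsilon.
$$

The two-point principle yields $\operatorname{dist}(Q_{VR},Q_V)\le C\varepsilon$ for every $R$. By (4), $\operatorname{dist}(RQ_V,Q_V)\le C\varepsilon$ whenever $\|R-I\|\le t_0$.

Apply (3) and Lemma 2 to $\nu_{Q_V}$, which has mass at least $r$. We obtain $\varepsilon\ge c\min\{t_0,k^{-1/(r-1)}\}$. Combining this with $\varepsilon\ge cn^{-1/2}$ proves the theorem. ∎

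## S4 Proof of Theorem 2

We use two classical results.

- **Borsuk–Ulam theorem for cyclic groups** (Dold, 1983). Let $\ell$ be prime, and let $\mathbb Z_\ell$ act on $S^{2N-1}\subset\mathbb C^N$ by roots of unity. If it acts orthogonally on $\mathbb R^M$ without nonzero fixed vectors and $M<2N$, then every continuous equivariant map $S^{2N-1}\to\mathbb R^M$ has a zero.
- **Jackson's theorem.** A function on the circle with Lipschitz constant $a$ is uniformly within $Ca/L$ of a trigonometric polynomial of degree at most $L$.

*Step 1: a sphere of models.* Let $q=\lfloor p/r\rfloor$ and $N=\lfloor q/2\rfloor$. For $u\in S^{2N-1}$, set $a_d(u)=\sum_{j=1}^Nu_jd^{j-1}$ for $d=1,\dots,q$. At most $N-1$ of these values vanish. By compactness, their $N$th smallest modulus is bounded below by some $\beta>0$.

Let $w_d=a_d/\max(\beta,|a_d|)$. Then $|w_d|\le1$ and $|w|^2\ge q/2$. The vector $\zeta=(w,iw,0)/|w|\in\mathbb C^p$ has $|\zeta|^2=2$ and $\sum_d\zeta_d^2=0$, so its real and imaginary parts are orthonormal. Take them as the first two columns of $V(u)$. For the other columns, take normalized indicators of disjoint blocks of $q$ unused coordinates.

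The matrix $V(u)$ is admissible and continuous in $u$. Moreover, $V(e^{i\theta}u)=V(u)R_\theta$, where $R_\theta$ rotates the first two coordinates through the angle $\theta$ in a fixed orientation. We also write $R_\theta$ for its restriction to that plane.

Let $\nu_u$ be the measure on the circle formed from the first two rows of $Q_{V(u)}$. It has mass $4-v$ and at most $2k$ atoms. Let $\mu_u$ be the expectation, under model $V(u)$, of the measure formed from the first two rows of $p^{-1/2}V(u)^T\hat\Lambda$. By (3),

$$
\|\mu_u-\nu_u\|_*\le C\varepsilon. \tag{6}
$$

The Fourier coefficients of $\mu_u$ are continuous in $u$. This follows from (3), the boundedness of $\hat\Lambda$, and the continuity of the data distribution in total variation.

*Step 2: proof of part 1.* Let $t=c_0/k$ and $L=Ak$, where the integer $A$ will depend only on $r$. Choose a prime $\ell\in[L,2L]$. If $2N\le(\ell-1)(2L+1)$, then $n\le p\le Ck^2$, and the claim follows from $\varepsilon^2\ge c/n$.

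Otherwise, let $F(u)\in\mathbb R^{2L+1}$ contain the Fourier coefficients of $\mu_u$ up to order $L$. List the $\ell$ vectors $F(e^{2\pi ij/\ell}u)$ and subtract their mean. This defines a map that is equivariant for cyclic shifts, into a space of dimension $(\ell-1)(2L+1)$ with no nonzero fixed vector. It has a zero $u$. By Jackson's theorem and (6),

$$
\|\nu_{e^{i\theta}u}-\nu_u\|_*\le C(\varepsilon+1/L)\qquad(\theta\in2\pi\mathbb Z/\ell).
$$

For $|\theta|\le2t$, divide the arc from $u$ to $e^{i\theta}u$ into at most $C(1+t/t_0)$ pieces, on each of which (4) applies. The triangle inequality and (3) give

$$
\|(R_\theta)_*\nu_{e^{i\theta}u}-\nu_u\|_*\le C\varepsilon(1+t/t_0).
$$

Rounding $\theta$ towards zero to a multiple of $2\pi/\ell$ changes $(R_\theta)_*\nu_u$ by at most $C/L$. The last two displays and Lemma 2, with $m=2$, imply

$$
ct\le\sup_{|\theta|\le2t}\|(R_\theta)_*\nu_u-\nu_u\|_*\le C\varepsilon(1+t/t_0)+C/L.
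$$

These constants do not depend on $A$. For large $A$, the last term is at most $ct/2$, so $\varepsilon\ge c\min(t,t_0)$. Together with Lemma 3, this proves part 1.

*Step 3: uniform directions at a tie.* Let $v=0$. This step holds for every $n\ge1$ and $N\ge2$. It adapts the topological proof of the two-dimensional Dvoretzky theorem (Milman, 1988; Burago et al., 2009, Proposition 4.4).

Models $V(u)$ and $V(e^{i\theta}u)$ now give the same data distribution, so $\mu_{e^{i\theta}u}=(R_{-\theta})_*\mu_u$. Choose a prime $\ell\ge N$. The complex Fourier coefficients of orders $1,\dots,N-1$ define a $\mathbb Z_\ell$-equivariant map into $\mathbb C^{N-1}$, where the action has no nonzero fixed vector. At some $u$ they all vanish. Let $m_u$ be the mass of $\mu_u$. For every $h$ with Lipschitz constant $a$, Jackson's theorem gives

$$
\Big|\int h\,d\mu_u-m_u\int h\,d\sigma\Big|\le Ca/N. \tag{7}
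$$

*Step 4: proof of part 2.* Let $r=2$ and $\alpha=\pi/(2k)$, and take $u$ from Step 3. Let $\vartheta(x)$ be the angle from $x$ to the nearest line spanned by a nonzero column of $Q_{V(u)}$. Set $h=\sin^2\min(\vartheta,\alpha)$, which has Lipschitz constant at most $C/k$.

Every nonzero vector $z$ has squared distance at least $|z|^2h(z/|z|)$ from each signed column of $Q_{V(u)}$. Hence $\varepsilon^2\ge\int h\,d\mu_u$. There are at most $k$ lines, so $\sigma(\vartheta\le s)\le s/\alpha$ and

$$
\int h\,d\sigma\ge\frac1\alpha\int_0^\alpha\sin^2s\,ds=\{1+o(1)\}\frac{\pi^2}{12k^2}.
$$

We may assume $\varepsilon\to0$, so that $m_u\to4$ by (6). Since $N/k\to\infty$, (7) gives $\liminf k^2\varepsilon^2\ge\pi^2/3$.

For the upper bound, let $P^{(k)}$ have columns $(2/k)^{1/2}(\cos(\pi j/k),\sin(\pi j/k))^T$, $j=1,\dots,k$. Its rows are orthonormal. Up to signed column permutations, it is unchanged by rotation through $\pi/k$ and by reflection in the first axis.

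Use the symmetric estimator $\hat LUP^{(k)}$, where $U$ is uniform on $O(2)$ and independent of the data. With $R$ from (2), the matrix $RUP^{(k)}$ is a signed column permutation of $R_\theta P^{(k)}$, where $\theta$ is uniform on $[-\alpha,\alpha]$. Moreover,

$$
\|\Lambda(R_\theta-I)P^{(k)}\|^2=(2-2\cos\theta)\|\Lambda\|^2\le4p\theta^2.
$$

With target $\Lambda P^{(k)}$, the square root of the risk is at most $Cn^{-1/2}+\pi/(3^{1/2}k)$. This completes the proof. ∎

## S5 Proof of Theorem 3

### S5.1 Lower bound

Take $u$ from Step 3 of Section S4. By (6), (7) and the rotation invariance of $\sigma$, we have $\|R_*\nu_u-\nu_u\|_*\le C(\varepsilon+1/N)$ for all $R\in SO(2)$. Lemma 2 gives $c/k\le C(\varepsilon+1/N)$. If $p/k$ is large enough, then $\varepsilon\ge c/k$.

### S5.2 Lemma required for the upper bound

The next lemma reduces the ambiguity in the rotation to subgroups that are finite extensions of tori. Its method is classical. Equivariant maps of degree zero go back to Floyd and to Hsiang and Hsiang (1967), and Oliver (1976) constructs related actions on disks. Burago et al. (2009, Lemma 1.3) use such maps to construct sections. We prove the form that we need.

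**Lemma 5.** *For every compact Lie group $H$, there is a finite list $K_1,\dots,K_m$ of closed subgroups with abelian identity components such that the following holds. Every smooth manifold $X$ with a free smooth $H$-action is covered by invariant open sets $U_1,\dots,U_m$ that admit continuous equivariant maps $U_i\to H/K_i$.*

*Proof.* We use induction on the dimension of $H$, and then on its number of components. If the identity component $H^0$ is abelian, take $K_1=H$.

Otherwise, let $H_1$ be the normalizer in $H$ of a maximal torus. Conjugacy of maximal tori gives $H/H_1=H^0/(H_1\cap H^0)$. This manifold has positive dimension and Euler characteristic 1, being the quotient of the flag manifold by the Weyl group.

Every homogeneous space of $H$ is an orbit in an orthogonal representation (Bredon, 1972, Chapter 0). After removing the fixed summand and rescaling, we realize $H/H_1$ as an orbit $\mathcal O$ in a unit sphere $S$ that has no $H$-fixed point. The Euler characteristic shows that $\mathcal O\ne S$.

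Let $\rho(x)$ be the geodesic distance from $x$ to $\mathcal O$, and take $a>0$ smaller than the radius of a tubular neighbourhood. If $\rho(x)\le a$, define $f(x)$ by travelling a distance $\pi\rho(x)/a$ along the great circle from $x$ towards its nearest point in $\mathcal O$. If $\rho(x)\ge a$, set $f(x)=-x$. The map $f:S\to S$ is continuous and equivariant, and its fixed set is $\mathcal O$.

Near $\mathcal O$, the map multiplies normal coordinates by $1-\pi/a$. Thus $I-Df$ has positive determinant on the normal bundle, and the Lefschetz formula gives

$$
1+(-1)^{\dim S}\deg f=\chi(\mathcal O)=1.
$$

Hence $\deg f=0$, and $f$ is null-homotopic by Hopf's theorem.

Equivariant maps $X\to S$ correspond to sections of $X\times_HS\to X/H$. Triangulate the base and choose a section over its vertices. Given a section over the $j$-skeleton, compose it fibrewise with $f$. In a trivialization over any $(j+1)$-simplex, the resulting boundary map is null-homotopic and therefore extends. After finitely many steps we obtain a section, which can be approximated by a smooth one.

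By the slice theorem and compactness, $S$ has a finite cover by invariant open sets, each with a smooth equivariant map to an orbit $H/H'$. Every such $H'$ is a proper closed subgroup, and the cover does not depend on $X$. The preimage in $X$ of each set has the form $H\times_{H'}X'$, where $X'$ is a free $H'$-manifold. Apply the induction hypothesis to $X'$. An $H'$-equivariant map from $U'\subset X'$ to $H'/K$ induces an $H$-equivariant map from $H\times_{H'}U'$ to $H/K$. Combining these covers proves the lemma. ∎

### S5.3 Upper bound

Apply Lemma 5 to $H=O(r)$, acting by $\Lambda\mapsto\Lambda R^T$ on the $p\times r$ matrices of rank $r$. This gives sets $U_i$ and equivariant maps $\Gamma_i:U_i\to O(r)/K_i$. The list $K_1,\dots,K_m$ depends only on $r$. We may assume that $k$ exceeds a large constant, since the zero estimator has risk at most $2r$.

*Step 1: nearly invariant columns.* Fix $K=K_i$, and let $g_1,\dots,g_s$ represent its components. The torus $K^0$ splits $\mathbb R^r$ orthogonally into planes that it rotates and lines that it fixes. Let $l=\lfloor k/(mrs)\rfloor$. Place the matrix $P^{(l)}$ of Section S4 in each plane and a unit vector in each line.

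The resulting matrix $P'$ has $P'P'^T=I_r$, and $\operatorname{dist}(hP',P')\le C/k$ for $h\in K^0$. Set $P_i=s^{-1/2}(g_1P',\dots,g_sP')$, which has at most $k/m$ columns. For $g\in K$, we can write $gg_j=g_{\pi(j)}h_j$ with a permutation $\pi$ and $h_j\in K^0$. Therefore

$$
P_iP_i^T=I_r,\qquad\operatorname{dist}(gP_i,P_i)\le C/k\quad(g\in K_i). \tag{8}
$$

*Step 2: the target.* Choose continuous invariant functions $\chi_i$ supported in $U_i$, with $\sum_i\chi_i^2=1$. Choose measurable representatives $G_i(\Lambda)$ of the cosets $\Gamma_i(\Lambda)$. Let $T(\Lambda)$ consist of the blocks $\chi_i(\Lambda)\Lambda G_i(\Lambda)P_i$, padded with zero columns, where block $i$ is zero outside $U_i$. Then $T(\Lambda)T(\Lambda)^T=\Lambda\Lambda^T$.

The set $\{\chi_i(\Lambda)\Lambda g:g\in\Gamma_i(\Lambda)\}$, taken to be $\{0\}$ outside $U_i$, is unchanged when $\Lambda$ is rotated. It is continuous in $\Lambda$ for the Hausdorff distance, and uniformly so on the compact set $\Theta(0)$.

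Consequently, if $\Lambda'$ is close to a rotation of $\Lambda$, then $\chi_i(\Lambda')\Lambda'G_i(\Lambda')$ is close to $\chi_i(\Lambda)\Lambda G_i(\Lambda)h$ for some $h\in K_i$. By (8),

$$
p^{-1/2}\operatorname{dist}\{T(\Lambda'),T(\Lambda)\}\le C/k+o(1) \tag{9}
$$

uniformly on $\Theta(0)$ as $\min_R\|\Lambda'-\Lambda R\|\to0$, with $p$ and $k$ fixed.

*Step 3: a consistent fit.* For $p>16r^2$, the covariance determines $\Lambda$ up to rotation on $\Theta(0)$. To see this, suppose that $\Lambda\Lambda^T-\Lambda'\Lambda'^T$ is diagonal. Its rank is at most $2r$, so at most $2r$ diagonal entries are nonzero. Deleting the corresponding rows leaves matrices of rank $r$, by A.2 and A.3. These have the same outer product, so they agree up to a rotation. The off-diagonal entries then show that the deleted rows agree under the same rotation.

Let $(\Lambda_n,\Sigma_n)\in\Theta(0)$ be a measurable minimizer of the distance between the model covariance and $Y^TY/n$. The sample covariance is uniformly consistent for fixed $p$. Compactness and the preceding paragraph imply that $\min_R\|\Lambda_n-\Lambda R\|\to0$ in probability, uniformly on $\Theta(0)$. The loss of $T(\Lambda_n)$ is bounded, so (9) shows that its maximal risk has limit superior at most $C/k^2$. ∎
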